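# Equal relaxations, unequal cuts: two linearizations of the Ordered Weighted Average

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Ordered Weighted Average (OWA) of $n$ outcomes with positive decreasing weights has two standard linearizations: O-MIP, with $n^2+n$ auxiliary variables, and C-MIP, with $2n$. Their linear relaxations give the same bound. We compare them after $t$ rounds of split cuts. The bound of O-MIP is never the smaller one. For nonnegative outcomes, the largest ratio of the two bounds, over all instances and weights, is $(1+o(1))\,\tau/\log_2\tau$ as $\tau=\min\{t,\log_2 n\}\to\infty$. For linear, harmonic and inverse-square weights, we construct polynomial-size instances on which three rounds close the gap of O-MIP, whereas C-MIP needs $\Omega(\sqrt n)$ rounds. On these instances, branch-and-cut for C-MIP needs $2^{\Omega(\sqrt n)}$ nodes if it branches on variables and applies a bounded number of rounds per node.**

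***Index Terms*—Fair Optimization, Ordered Weighted Averaging, Split Cuts, Branch-and-Cut**

## I. Introduction

In fair combinatorial optimization, a solution produces a vector of costs that should be both small and balanced. The OWA objective expresses this by giving larger weights to larger costs. It is usually passed to a solver through one of two mixed-integer formulations: O-MIP, due to Ogryczak and Śliwiński [9], and the more compact C-MIP, due to Chassein and Goerigk [4].

Vo, Baiou, Nguyen and Weng [10] showed that the two formulations are equivalent in terms of linear relaxations. They also observed that CPLEX often solves the OWA Traveling Salesman Problem faster with O-MIP, although C-MIP had performed better on continuous problems [4]. One difference between these settings is that an integer programming solver generates cutting planes. We therefore ask: *do the two formulations remain equivalent once cuts are added, and if not, how far apart can they be?*

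The closest earlier work concerns general extended formulations. Bodur, Dash and Günlük [2] showed that additional continuous variables can strengthen the split closure without changing the linear bound. Their construction for 0–1 sets needs an inner description of the relaxation. Dash, Günlük and Hildebrand [8] compared binarizations of integer variables by their split closures. Neither result decides our question, since the auxiliary variables here are continuous and are prescribed by the objective alone. To our knowledge, O-MIP and C-MIP have been compared theoretically only before any cut is added.

The contributions of this paper are:

1) We prove that O-MIP can reproduce every derivation by split cuts in C-MIP. The converse fails after one round, for every weight vector with $n\ge4$.
2) For nonnegative outcomes, we determine the asymptotic worst-case ratio of the two bounds after $t$ rounds, including its leading constant.
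3) We give exponential separations for branch-and-cut with variable branching and boundedly many rounds per node. One of them covers the three weight families listed in [10].

Section II defines the models. Section III compares the formulations and bounds their ratio from above. Section IV constructs the instances behind the lower bounds, and Section V concludes.

## II. Models

We write $[n]=\{1,\dots,n\}$ and $s^+=\max\{s,0\}$. Logarithms are in base 2.

### A. OWA-combinatorial optimization

An instance consists of a polytope $P=\{x\in[0,1]^m: Ax\le b\}$ containing a binary point, an outcome vector $v=Cx+v^0\in\mathbb R^n$, and weights $w_1>\dots>w_n>0$. The constant $v^0$ is only a convenience, as it can be carried by a variable fixed to 1. The instance is *nonnegative* if $v\ge0$ on $P$.

Let $\theta_k(v)$ be the $k$-th largest component of $v$, and let $\bar\theta_k(v)=\sum_{i\le k}\theta_i(v)$. Put $w'_k=w_k-w_{k+1}>0$, where $w_{n+1}=0$. Then
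$$\mathrm{OWA}_w(v)=\sum_{k}w_k\theta_k(v)=\sum_k w'_k\bar\theta_k(v).$$
We denote by OPT its minimum over the binary points of $P$.

### B. Formulations O-MIP [9] and C-MIP [4]

The two formulations are
$$\text{(O-MIP)}\quad\min\sum_k w'_k\Big(kr_k+\sum_j d_{kj}\Big)\quad\text{s.t. } r_k+d_{kj}\ge v_j,\ \ d_{kj}\ge0\quad\forall k,j\in[n],$$
$$\text{(C-MIP)}\quad\min\sum_i\alpha_i+\sum_j\beta_j\quad\text{s.t. }\alpha_i+\beta_j\ge w_iv_j\quad\forall i,j\in[n],$$
both with $x\in P\cap\{0,1\}^m$. Let $Q_O$ and $Q_C$ be their linear relaxations. On $Q_O$ we have $kr_k+\sum_jd_{kj}\ge\bar\theta_k(v)$. On both relaxations, the objective is at least $\mathrm{OWA}_w(v)$.

### C. Split cuts

A *split* [6] is a disjunction $\pi x\le\pi_0$ or $\pi x\ge\pi_0+1$, with $(\pi,\pi_0)\in\mathbb Z^{m+1}$. A *split cut* for a convex set $Q$ is an inequality valid for both sides of a split within $Q$. It may involve the continuous variables. Gomory mixed-integer, mixed-integer rounding and lift-and-project cuts are split cuts.

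The *split closure* $S(Q)$ consists of the points that, for every split, are convex combinations of points of $Q$ satisfying the disjunction. One *round* replaces $Q$ by $S(Q)$. We write $z_O^t$ and $z_C^t$ for the optimal values over $S^t(Q_O)$ and $S^t(Q_C)$. The equivalence of the relaxations reads $z_O^0=z_C^0$.

A *$t$-round tree* is a branch-and-cut tree of the following kind. Each node applies at most $t$ rounds to the relaxation it inherits, including the cuts of its ancestors. It then either becomes a leaf or branches on a binary variable not yet fixed. The tree *proves* the bound $z$ if every leaf has value at least $z$.

## III. Theoretical Analysis

### A. O-MIP dominates C-MIP

**Theorem 1:** For every instance and every $t$, we have $z_C^t\le z_O^t$. Moreover, every branch-and-cut tree with split cuts for C-MIP yields one for O-MIP with the same branchings, the same number of cuts, and bounds at least as large.

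We use the following known principle (see [2], [8]).

**Lemma 1:** If an affine map leaves $x$ unchanged and sends $Q$ into $Q'$, then it sends $S^t(Q)$ into $S^t(Q')$.

*Proof:* The map preserves convex combinations and each side of each split. Induct on $t$. ∎

*Proof of Theorem 1:* Given a point of $Q_O$, set
$$\alpha_i=\sum_{k\ge i}w'_kr_k,\qquad\beta_j=\sum_kw'_kd_{kj}.\tag{1}$$
Then $\alpha_i+\beta_j\ge\sum_{k\ge i}w'_k(r_k+d_{kj})\ge w_iv_j$, and the two objective values coincide. Lemma 1 gives the first claim. For the second, substitute (1) into each cut. By induction, the resulting inequality follows, by the same split, from $Q_O$, the branchings and the cuts already substituted. ∎

Formula (1) suggests why the converse should fail. Different splits may raise different terms $d_{kj}$ of the same $\beta_j$. These gains add up in O-MIP, while C-MIP may retain only the largest one.

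**Proposition 1:** For every $n\ge4$ and every $w$, some nonnegative instance has $z_O^1=\mathrm{OPT}$, and $z_C^t<\mathrm{OPT}$ whenever $2^t<n-1$.

*Proof:* Let $P=\{1\ge x_1\ge\dots\ge x_{n-2}\ge0\}$, a simplex with $n-1$ binary vertices. Set $v_n=\sum_ix_i$, and $v_k=n-k-\frac12$ for $1<k<n$. Let
$$\psi(s)=w_ns+\sum_{1<k<n}w'_k(s-v_k)^+,$$
and let $\hat\psi(x)$ be the affine function equal to $\psi(v_n)$ at the vertices. Set $v_1=U-\hat\psi(x)/w_1$, with $U$ so large that $v_1\ge n$ on $P$.

For $1<k<n$ we have $\bar\theta_k(v)=v_1+\dots+v_k+(v_n-v_k)^+$. Hence all vertices are optimal, and
$$\mathrm{OWA}_w(v)=\mathrm{OPT}-\Delta(x),\qquad\Delta(x)=\hat\psi(x)-\psi(v_n).$$

If $v_k=i-\frac12$, then $(v_n-v_k)^+=x_i/2+\sum_{i'>i}x_{i'}$ whenever $x_i\in\{0,1\}$. So one split cut bounds $kr_k+\sum_jd_{kj}$ below by an affine function equal to $\bar\theta_k(v)$ at every vertex. For $k\in\{1,n\}$, the function $\bar\theta_k(v)$ is already affine. Summing with weights $w'_k$ gives $z_O^1=\mathrm{OPT}$.

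For C-MIP, take $\gamma=(n,v_2,\dots,v_{n-1},0)$, so that $k\gamma_k+\sum_j(v_j-\gamma_k)^+=\bar\theta_k(v)$ for all $k$. Define a point $X(x,\varepsilon)$ by
$$\alpha_i=\sum_{k\ge i}w'_k\gamma_k,\qquad\beta_j=\sum_kw'_k(v_j-\gamma_k)^+\ \ (j<n),\qquad\beta_n=\hat\psi(x)-\varepsilon.$$
It depends affinely on $(x,\varepsilon)$, has value $\mathrm{OPT}-\varepsilon$, and lies in $Q_C$ if $\varepsilon\le\Delta(x)$.

Let $x_V$ be the barycenter of a set $V$ of vertices. The convex function $\psi$ has a kink between any two integers of $[0,n-2]$. Thus $c=\min_{|V|\ge2}|V|\Delta(x_V)$ is positive.

We claim that $X(x_V,c/|V|)\in S^t(Q_C)$ if $|V|>2^t$. This is clear for $t=0$. For $t\ge1$, any split has a subset $V'\subseteq V$ with $|V'|>2^{t-1}$ on one side. Our point is a convex combination of $X(x_{V'},c/|V'|)$ and the integer feasible points $X(x,0)$, $x\in V\setminus V'$. This proves the claim by induction. Finally, take $|V|=n-1$. ∎

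### B. An upper bound on the ratio

**Theorem 2:** Let $\tau=\min\{t,\log n\}$. For every nonnegative instance and every integer $M\ge2$,
$$z_O^t\le\Big(16M+2+\frac{\tau}{\log M}\Big)z_C^t.$$

*Proof:* On $Q_C$, define $\alpha'_i=\alpha_i+\frac1n\sum_j\beta_j$ and $\beta'_j=\beta_j+\frac1n\sum_i\alpha_i$. Averaging the constraints and using $v\ge0$ gives
$$\alpha'_i\ge0,\qquad\beta'_j\ge0,\qquad\alpha'_i+\beta'_j\ge w_iv_j.\tag{2}$$
Both $\sum_i\alpha'_i$ and $\sum_j\beta'_j$ equal the objective.

Fix a point of $S^t(Q_C)$ with value $z$, and mark its coordinates with a tilde. Fix integers $M_1,M_2\ge2$. We construct a point of $S^t(Q_O)$.

*1) Grouping the ranks:* As is common in ordered optimization (e.g., [3]), we use geometric blocks $I_l=\{k\in[n]:M_1^l\le k<M_1^{l+1}\}$, $l\ge0$, and keep the nonempty ones. Let $e_0=1$. For $l\ge1$, let $e_l$ minimize $\tilde\alpha'_i$ over $i\in I_{l-1}$. Define
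$$\sigma_l=\tilde\alpha'_{e_l}/w_{e_l}+\theta_{M_1^l}(\tilde v).$$

For $k\in I_0$ we have $k\tilde\alpha'_{e_0}\le M_1z$. For $k\in I_l$ with $l\ge1$, we have $k\le2M_1|I_{l-1}|$, so $k\tilde\alpha'_{e_l}\le2M_1\sum_{i\in I_{l-1}}\tilde\alpha'_i$. In every block, $\sum_{k\in I_l}w'_k\le w_{e_l}$ and $k\,\theta_{M_1^l}(\tilde v)\le M_1\bar\theta_k(\tilde v)$. Therefore
$$\sum_l\sum_{k\in I_l}w'_k\,k\,\sigma_l\le3M_1z+M_1\mathrm{OWA}_w(\tilde v)\le4M_1z.\tag{3}$$

Round each positive $\sigma_l$ up to an integer power of $M_2$, and leave zeros unchanged. Merge the blocks with the same rounded value $\lambda$ into a class $K_\lambda$. Let $e=e(\lambda)$ be the index $e_l$ of the first block of the class. Then
$$\sum_{k\in K_\lambda}w'_k\le w_e,\qquad\tilde\alpha'_e/w_e\le\lambda,\qquad\theta_k(\tilde v)\le\lambda\quad\forall k\in K_\lambda.\tag{4}$$
For this class, call $j$ *large* if $\tilde v_j>\lambda$, *small* if $\tilde v_j\le2^{-t}\lambda$, and *medium* otherwise.

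*2) Mapping the closures:* With these choices frozen, define maps $\Psi_s$ on all of $Q_C$. They leave $x$ unchanged and set, for $k\in K_\lambda$,
$$r_k=\frac{\alpha'_e}{w_e}+2^s\max_{j\text{ small}}v_j,\qquad d_{kj}=\begin{cases}v_j&j\text{ large},\\ \beta'_j/w_e&j\text{ medium},\\0&j\text{ small}.\end{cases}$$
An empty maximum is 0. We show by induction that $\Psi_s$ sends $S^s(Q_C)$ into $S^s(Q_O)$. For $s=0$, this follows from (2).

Let $X\in S^{s+1}(Q_C)$ and fix a split. Write $X=\nu_1X^1+\nu_2X^2$ as a convex combination of points of $S^s(Q_C)$ satisfying the disjunction. By nonnegativity, their outcomes satisfy $\nu_1v^1\le v$ and $\nu_2v^2\le v$. Hence
$$\nu_1\max_{j\text{ small}}v^1_j+\nu_2\max_{j\text{ small}}v^2_j\le2\max_{j\text{ small}}v_j.$$
So $\Psi_{s+1}(X)$ is obtained from $\nu_1\Psi_s(X^1)+\nu_2\Psi_s(X^2)$ by increasing $r$. By Lemma 1 applied to a translation, the same increase keeps both points $\Psi_s(X^i)$ in $S^s(Q_O)$. As the split was arbitrary, $\Psi_{s+1}(X)\in S^{s+1}(Q_O)$.

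*3) Estimating the value:* Apply $\Psi_t$ to the fixed point.

- By (4), $r_k\le2\lambda\le2M_2\sigma_l$ for $k\in I_l$. By (3), the variables $r_k$ contribute at most $8M_1M_2z$.
- For each $k$, fewer than $k$ indices are large. Large indices therefore contribute at most $\sum_kw'_k\bar\theta_k(\tilde v)\le z$.
- By (4), an index $j$ contributes at most $\tilde\beta'_j$ for each class in which it is medium. Such a class has $\tilde v_j\le\lambda<2^t\tilde v_j$, which allows at most $1+t/\log M_2$ classes. There are also at most $1+\log n/\log M_1$ classes in total.

The value is thus at most
$$\Big(8M_1M_2+2+\min\Big\{\frac{t}{\log M_2},\frac{\log n}{\log M_1}\Big\}\Big)z.$$
Choose the better of $(M_1,M_2)=(2,M)$ and $(M,2)$. ∎

## IV. Separating Instances

Let $\rho(n,t)$ be the supremum of $z_O^t/z_C^t$ over all nonnegative instances with at most $n$ outcomes and $z_C^t>0$. The weights are part of the instance.

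**Theorem 3:** As $\tau=\min\{t,\log n\}\to\infty$,
$$\rho(n,t)=(1+o(1))\frac{\tau}{\log\tau}.$$

A gap of order $\log n/\log\log n$ can persist even if C-MIP is given far more rounds than O-MIP.

**Theorem 4:** Fix $0<\delta<\frac12$. For every sufficiently large power of two $n$, there are a nonnegative instance with $n$ outcomes, of size polynomial in $n$, and a number $Z>0$ such that:

1) $\mathrm{OPT}/Z\ge(1-2\delta-o(1))\log n/\log\log n$;
2) O-MIP reaches the bound OPT with at most $n^2$ split cuts, in at most $\log n$ rounds;
3) $z_C^t\le Z$ for all $t\le n^\delta$;
4) for every $t$, any $t$-round tree for C-MIP proving a bound larger than $Z$ has at least $2^{\lfloor n^\delta/(t+1)\rfloor}$ leaves.

For exact solution, the separation also holds with standard weights.

**Theorem 5:** Let $n$ be sufficiently large, and suppose that
$$w'_k\ge w_{\lfloor n/2\rfloor+1}/(2n)\qquad\forall k>n/2.\tag{5}$$
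This holds for $w_k=(n-k+1)/n$, for $w_k=1/k$ and for $w_k=1/k^2$. There is a nonnegative instance with these weights, and other data of polynomial size, such that $z_O^3=\mathrm{OPT}$ and $z_C^T<\mathrm{OPT}$ for some $T=\Omega(\sqrt n)$. Any $t$-round tree for C-MIP proving the bound OPT has at least $2^{\lfloor T/(t+1)\rfloor}$ leaves.

The three theorems follow from one construction and three lemmas.

### A. The construction

Let $D,p,T$ be positive integers, and let $q$ be a power of two larger than $H=\lfloor T/p\rfloor$. Put
$$N=2^D,\qquad n=q^2N,\qquad\kappa=q/(q-H).$$
Choose integers $g_1\ge\dots\ge g_N\ge0$ whose set of breakpoints $K=\{h<N:g_h>g_{h+1}\}$ satisfies $1\le|K|\le q$. Write $G_h=g_1+\dots+g_h$ and $\mu=G_N/N$.

*Outcomes.* We call the points $\xi$ of the affine plane $\mathbb F_q^2$ *cells*. The outcomes are indexed by pairs $j=(\xi,i)$, where $i\in[N]$ is read modulo $N$. Let $g^*$ be the vector with $g^*_{(\xi,i)}=g_i$.

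Put $\eta=1/(2nT(q-H))$ and $R=T+D\kappa G_N/\eta$, which is an integer. Each outcome has its own binary variables $y_{j1},\dots,y_{jR}$, and
$$v_j=\kappa\mu+\eta T+\eta\sum_{s\in[R]}(2y_{js}-1).\tag{6}$$
Equivalently, $v_j=\kappa\mu-D\kappa G_N+2\eta\sum_sy_{js}$. Since $\kappa\mu$, $\kappa G_N$ and 1 are multiples of $2\eta$, every integer in $[0,G_N]$ is a possible value of $v_j$.

*Addresses.* Assign to each $h\in K$ its own class of $q$ parallel lines, called the lines of *type* $h$. Only these lines are used. Each has $q$ cells, and two of them share at most one cell.

Each line $\ell$ has a vector $u_\ell$ of $Dp$ binary variables, divided into $D$ groups of size $p$. The parities of the groups are the binary digits of an *address* $a(u_\ell)\in\{0,\dots,N-1\}$. For $\ell$ of type $h$, let $B(\ell,a)=\ell\times\{a+1,\dots,a+h\}$.

*Constraints.* The polytope $P$ consists of the vectors $x=(y,u)$ in the unit cube with $v\ge0$, $\sum_jv_j\ge q^2G_N$, and
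$$\sum_{j\in B(\ell,a(\sigma))}v_j\ge qG_h\Big(1-\sum_s|u_{\ell s}-\sigma_s|\Big)\tag{7}$$
for all $h\in K$, all lines $\ell$ of type $h$, and all $\sigma\in\{0,1\}^{Dp}$. These constraints are linear on the cube. For binary $u$, they require the block selected by each line to have total at least $qG_h$.

The instance is nonnegative. Its constraints have polynomial size if $p=1$ and $G_N$ is polynomial in $n$.

### B. The bound of O-MIP

**Lemma 2:** For every $w$, we have $z_O^{Dp}=\mathrm{OPT}=\mathrm{OWA}_w(g^*)$. At most $nq^22^{Dp}$ cuts are needed, each from a split on one variable.

*Proof:* The choice $u=0$, $v=g^*$ is feasible, so $\mathrm{OPT}\le\mathrm{OWA}_w(g^*)$. For the converse, we use sequential convexification [1] on each line separately.

Fix $k\in[n]$ and a line $\ell$ of type $h$. For a binary word $\sigma$ of length at most $Dp$, consider
$$qh\,r_k+\sum_{j\in\ell\times[N]}d_{kj}\ge qG_h\Big(1-\sum_{s\le|\sigma|}|u_{\ell s}-\sigma_s|\Big).\tag{8}$$
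For words of full length, (8) holds on $Q_O$: sum $r_k+d_{kj}\ge v_j$ over $B(\ell,a(\sigma))$, and use (7) and $d\ge0$. For a shorter word, (8) is a split cut on the next bit, given the inequalities for $\sigma0$ and $\sigma1$. The empty word is reached after $Dp$ rounds.

Summing the final inequalities over the lines of type $h$ gives
$$q^2h\,r_k+\sum_jd_{kj}\ge q^2G_h=\bar\theta_{q^2h}(g^*).\tag{9}$$
For $h=0$ and $h=N$, inequality (9) already holds on $Q_O$. The function $k\mapsto\bar\theta_k(g^*)$ is affine between consecutive points $q^2h$ with $h\in K\cup\{0,N\}$. So a convex combination of two inequalities (9) gives $kr_k+\sum_jd_{kj}\ge\bar\theta_k(g^*)$. Sum these with weights $w'_k$. ∎

### C. The bound of C-MIP

For each $h\in K$, choose $f^h\in\mathbb Z_{\ge0}^N$ with total $G_N$, whose first $h$ entries sum to at least $G_h$. Choose also $\gamma\in\mathbb R^n$, and define
$$\varphi(s)=\sum_kw'_k(s-\gamma_k)^+,\qquad F_h=\sum_{i\in[N]}\varphi(f^h_i),\qquad F=\max_{h\in K}F_h,$$
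$$Z=\kappa\Big(\sum_kkw'_k\gamma_k+q^2F\Big)+w_1.\tag{10}$$
The types enter $Z$ only through a maximum.

**Lemma 3:** We have $z_C^T\le Z$. Any $t$-round tree for C-MIP proving a bound larger than $Z$ has at least $2^{\lfloor T/(t+1)\rfloor}$ leaves.

*Proof:* We build a family of points with half-integral $x$ that protect one another from cuts. This method goes back to the rank bounds in [5], [7]. The geometry of the lines ensures that each outcome has to respond to one line only.

*1) States:* A state has $x\in\{0,\frac12,1\}^m$, and each of its cells is either *free* or *owned* by a line through it. Initially, all variables equal $\frac12$ and all cells are free.

Let $a_\ell$ be the random address obtained by rounding the fractional bits of $u_\ell$ independently and uniformly. Call a group *complete* if it has no fractional bit. The law of $a_\ell$ is uniform until a group of $\ell$ is complete, and it changes only when a group is completed.

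If $\xi$ is owned by a line $\ell$ of type $h$, set for $j=(\xi,i)$
$$\hat v_j=\kappa\,\mathbb E f^h_{i-a_\ell},\qquad\hat\beta_j=\kappa\,\mathbb E\varphi(f^h_{i-a_\ell})+\kappa\frac{F-F_h}{N}.\tag{11}$$
If $\xi$ is free, set $\hat v_j=\kappa\mu$ and $\hat\beta_j=\kappa F/N$. These are the values of (11) for a uniform address, whatever the type. The point of the state is $(x,\alpha,\beta)$, where
$$\alpha_i=\kappa\sum_{k\ge i}w'_k\gamma_k,\qquad\beta_j=\hat\beta_j+w_1/n.$$

*2) Moves:* A move selects a fractional variable and creates two children, in which this variable equals 0 and 1. We consider only states of depth at most $T$.

A move on a $y$-variable changes no other variable.

Consider a move on a bit of $u_\ell$. If it completes a group, then $\ell$ takes ownership of all its free cells. By the law of total expectation, $(\hat v,\hat\beta)$ is the average of its values in the two children. Write the changes of $\hat v_j$ as $\pm\Delta_j$. For each $j$, select $|\Delta_j|/\eta$ fractional variables $y_{js}$. Set them to 1 in the child where $\hat v_j$ increases and to 0 in the other. By (6), $v_j$ then changes exactly as $\hat v_j$ does.

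This selection is always possible. Indeed, $\Delta_j$ is a multiple of $\kappa/N$, hence of $\eta$, and $|\Delta_j|\le\kappa G_N$. It is nonzero at most $D$ times along a sequence of moves. So at most $T+D\kappa G_N/\eta=R$ variables of outcome $j$ are ever needed.

In both kinds of move, the point of the parent is the midpoint of those of its children, and integral variables keep their values.

*3) Feasibility:* The difference $v_j-\hat v_j$ starts at $\eta T$ and changes by at most $\eta$ per move. Hence
$$0\le\hat v_j\le v_j\le\hat v_j+2\eta T\le\hat v_j+1/n.\tag{12}$$
For all $i$ and $s$ we have $\alpha_i+\kappa\varphi(s)\ge\kappa w_is$. Taking expectations gives $\alpha_i+\hat\beta_j\ge w_i\hat v_j$. By (12), $\alpha_i+\beta_j\ge w_iv_j$.

In each cell, $\hat v$ sums to $\kappa G_N$ and $\hat\beta$ sums to $\kappa F$. Therefore $\sum_jv_j\ge q^2G_N$, and every state has objective value $Z$.

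It remains to check (7). A line owning a cell has at least $p$ integral bits, so there are at most $H$ such lines. Thus at least $q-H$ cells of a line $\ell$ are not owned by another line. On these cells, (11) holds with the address $a_\ell$, because a line with a free cell still has a uniform address. Since $f^h\ge0$,
$$\sum_{j\in B(\ell,a(\sigma))}v_j\ge(q-H)\,\kappa\,G_h\Pr[a_\ell=a(\sigma)]\ge qG_h\Big(1-\sum_s|u_{\ell s}-\sigma_s|\Big).$$
The last step is the union bound on the event that the rounded word differs from $\sigma$. So every state lies in $Q_C$.

*4) Survival:* Let $Q$ be obtained from $Q_C$ by fixing some binary variables. We claim that, for $0\le e\le T$, every state in $Q$ of depth at most $T-e$ lies in $S^e(Q)$.

We induct on $e$, the case $e=0$ being trivial. For $e\ge1$, the state and its children lie in $S^{e-1}(Q)$. Consider a split whose disjunction the state violates. Then $\pi x=\pi_0+\frac12$, so some fractional variable has a nonzero coefficient in $\pi$.

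If some fractional $y$-variable has a nonzero coefficient, move on it. Otherwise, move on a fractional $u$-variable with a nonzero coefficient; the accompanying $y$-variables then do not affect $\pi x$. In either case, $\pi x$ changes by at least $\frac12$ in each direction. Both children satisfy the disjunction, which proves the claim. The initial state gives $z_C^T\le Z$.

Finally, consider a node of depth $s$ in a $t$-round tree, and let $Q$ be $Q_C$ with its $s$ fixings. By monotonicity of $S$, the relaxation of the node contains $S^{(s+1)t}(Q)$. Suppose that $s<\lfloor T/(t+1)\rfloor$, so that $s+(s+1)t\le T$. Some state of depth $s$ lies in $Q$: perform the required $y$-moves first, and the $u$-moves afterwards. By the claim, the node has value at most $Z$ and cannot be a leaf. ∎

### D. Choice of the parameters

**Lemma 4:** For large $D$ and $q\ge D$, one can choose $g$, $f^h$, $\gamma$ and $w$ so that
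$$\mathrm{OPT}/Z\ge(1-o(1))\frac{D}{\kappa\log D}\qquad(D\to\infty),$$
uniformly in $q,p,T$. Moreover, $G_N\le N^3$ and $w$ has polynomial encoding length.

*Proof:* Let $E=\lceil\log D\rceil$, let $M$ be the least power of two with $M\ge DE$, and let $L=\lfloor D/\log M\rfloor-1$. Then $M^{L+1}\le N$ and $L=(1-o(1))D/\log D$. Put $c=N(M-1)$ and $\lambda_l=c(E/M)^l$.

Define $G_0=0$, $G_{M^l}=cE^l$ for $l\in[L]$, and $G_N=cE^L$, and interpolate linearly. The successive slopes are
$$\frac{cE}{M},\qquad\frac{cE^{l-1}(E-1)}{M^{l-1}(M-1)}\quad(2\le l\le L),\qquad0.$$
They are strictly decreasing integers. This defines $g$, with $K=\{M^l:l\in[L]\}$ and $\mu\le\lambda_{L+1}$.

For $h=M^l$, give every entry of $f^h$ the integer value $(G_N-G_h)/N\le\mu$, and add $\lambda_l$ to the first $h$ entries.

At the ranks $k=q^2M^l$, $l\in[L]$, set $w'_k=E^{-l}$ and $\gamma_k=\lambda_{l+1}+\mu\le2\lambda_{l+1}$. At all other ranks, set $w'_k=1/(n^2G_N)$ and $\gamma_k=0$. Then $w_1\le2$. By Lemma 2,
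$$\mathrm{OPT}\ge\sum_{l\in[L]}E^{-l}q^2cE^l=q^2cL.$$

We now bound $Z$. First, $\sum_kkw'_k\gamma_k\le2q^2cLE/M$. The ranks with $\gamma_k=0$ contribute at most 1 to each $q^2F_h$. For $h=M^l$, the remaining ranks contribute to $F_h$ at most
$$M^l\sum_{l'\in[L]}E^{-l'}(\lambda_l-\lambda_{l'+1})^+\le M^l\lambda_l\sum_{l'\ge l}E^{-l'}=\frac{cE}{E-1}.$$
Since $LE/M\le L/D\to0$, formula (10) gives $Z\le(1+o(1))\kappa q^2c$. ∎

*Proof of Theorem 3:* The upper bound is Theorem 2 with $M=\lceil\tau/\log^2\tau\rceil$.

For the lower bound, let $q$ be the least power of two with $q\ge\tau^2$. Take $D=\lfloor\tau\rfloor-2\log q$, $p=\lfloor t/D\rfloor$ and $T=t$. The instance has $2^{\lfloor\tau\rfloor}\le n$ outcomes, and $D=(1-o(1))\tau$. Since $H\le2D$, we have $\kappa\to1$. Since $Dp\le t$, Lemma 2 gives $z_O^t=\mathrm{OPT}$. We have $z_C^t\ge w_nq^2G_N>0$, and $z_C^t\le Z$ by Lemma 3. Apply Lemma 4. ∎

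*Proof of Theorem 4:* Take $p=1$ and $T=\lceil n^\delta\rceil$. Let $q$ be the least power of two with $q\ge T\log n$, and let
$$D=\log n-2\log q=(1-2\delta-o(1))\log n.$$
Then $\kappa\to1$ and $nq^22^D=n^2$. Apply Lemmas 2, 3 and 4. ∎

*Proof of Theorem 5:* For the three families, $w'_k$ is at least $1/n$, $1/n^2$ and $2/n^3$, while $w_{\lfloor n/2\rfloor+1}$ is at most $1$, $2/n$ and $4/n^2$. Hence they satisfy (5).

Let $q$ be the largest power of two with $16q^2\le n$, so that $n<64q^2$. Put $n_0=n-8q^2\ge n/2$. We first use the construction with $8q^2$ outcomes, weights $\omega_k=w_{n_0+k}$, and
$$D=3,\qquad p=1,\qquad T=\lfloor q/10^4\rfloor,\qquad g=(14,12,10,8,6,4,2,0).$$
By (5), $\omega'_k\ge\omega_1/(128q^2)$ for all $k$. Obtain $f^h$ from $g$ by replacing the first $h$ entries by their mean, and the other entries by theirs. These means are integers. With $\gamma_k=\theta_k(g^*)$, we have
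$$\sum_kk\omega'_k\gamma_k+q^2\sum_i\varphi(g_i)=\mathrm{OPT}\le56q^2\omega_1.$$

By convexity, $\sum_i(f^h_i-s)^+\le\sum_i(g_i-s)^+$ for every $s$. The difference equals 2 at $s=12$ if $h\ge4$, and at $s=2$ if $h\le3$. Each of these values occurs $q^2$ times in $\gamma$. Hence $F\le\sum_i\varphi(g_i)-\omega_1/64$, and
$$Z\le\mathrm{OPT}+\omega_1\Big(56(\kappa-1)q^2-\frac{q^2}{64}+1\Big).$$
As $\kappa-1\le1/9999$, we get $Z<\mathrm{OPT}$ for large $n$.

Now add $n_0$ constant outcomes equal to an integer $U$ exceeding all values of (6) and all $\kappa\gamma_k$, and use the full vector $w$. The optimum increases by $W=U\sum_{i\le n_0}w_i$.

In O-MIP, the constant outcomes give $r_k+d_{kj}\ge U$. For $k\le n_0$, sum $k$ of these inequalities. For $k>n_0$, add all $n_0$ of them to the inequality of Lemma 2 for rank $k-n_0$, derived in the variables $r_k,d_{kj}$. Thus three rounds still close the gap.

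In C-MIP, let $\alpha^\circ$ be the common value of $\alpha_1$ in the states. Extend every state by $\alpha_i=\alpha^\circ+(w_i-\omega_1)U$ for the new ranks $i\le n_0$, and by $\beta_j=\omega_1U-\alpha^\circ$ for the new outcomes. The new constraints hold because $U\ge v_j$ and $U\ge\kappa\gamma_k$, and the objective increases by $W$. The new coordinates are the same in all states, so the proof of Lemma 3 applies with $Z+W$ in place of $Z$. ∎

## V. Conclusion

The equivalence of O-MIP and C-MIP ends with the first round of split cuts. O-MIP is always at least as strong. On nonnegative instances, its worst-case advantage after $t$ rounds is asymptotically $\tau/\log\tau$, where $\tau=\min\{t,\log n\}$. Its additional variables can also replace an exponential tree with boundedly many rounds per node by three rounds at the root.

This gives a mechanism consistent with the experiments in [10]. Our instances are not traveling salesman instances, however, and we do not claim that the mechanism caused the reported running times. It remains open how large the ratio can be for the OWA Traveling Salesman Problem. It is also open whether the exponential separation persists when C-MIP may use cuts of unrestricted rank or branch on general disjunctions.
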